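# The cost of cumulative samples in nonconvex stochastic optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many variable sample size methods work with initial segments of one i.i.d. sample. We determine, up to logarithmic factors, the worst case number of evaluations that such methods need to find an ε-stationary point of a nonconvex expectation. The sample functions are assumed to have bounded and Lipschitz continuous gradients, the initial optimality gap is bounded, and the dimension is unrestricted. The optimal cost is of order $\varepsilon^{-5}$ if the sample size never decreases, and of order $\varepsilon^{-4}$ if it may oscillate. With free access to the sample points, $O(\varepsilon^{-3})$ evaluations are known to suffice. Thus decreasing the sample size saves a full power of ε, and no schedule removes the loss caused by cumulative sampling. The lower bounds hold for all randomized first order methods of this kind. They use problems whose dimension is exponential in a power of $1/\varepsilon$.

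**Key words:** variable sample size, sample average approximation, cumulative samples, oracle complexity, nonconvex stochastic problems

## 1 Introduction

This paper is concerned with the problem

$$\min f(x)=E[F(x,\xi)]\quad\text{subject to } x\in\Omega, \tag{1}$$

where $\Omega\subset\mathbb R^n$ is closed and convex and $F(\cdot,\xi)$ is smooth but possibly nonconvex. A standard approach fixes a sample $\xi^1,\xi^2,\dots$ and works with the Sample Average Approximations

$$f_N(x)=\frac1N\sum_{i=1}^N F(x,\xi^i).$$

The samples are then cumulative, and one evaluation of $f_N$ and its gradient costs $N$ units. The basic design question is how $N$ should vary during the run.

Two answers have been proposed. The first lets $N$ increase, see Friedlander and Schmidt [9], Pasupathy [16] and Pasupathy and Song [17] for efficient growth rates in structured settings. The second also lets $N$ decrease, see Bastin et al. [4] and Krejić and Krklec [12]. Krejić and Krklec Jerinkić [13] combine an oscillating schedule with the Spectral Projected Gradient method and prove almost sure convergence results for (1). In their experiments it is cheaper overall than four nondecreasing schedules. Their theory does not say whether oscillation is ever necessary, or how cheap the best schedule is.

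We answer both questions for sample functions with bounded and Lipschitz continuous gradients, a bounded initial gap and unrestricted dimension. Up to logarithmic factors, the optimal worst case cost of an ε-stationary point is

a) $\varepsilon^{-5}$ among cumulative sample methods with nondecreasing sample sizes;

b) $\varepsilon^{-4}$ among all cumulative sample methods.

The lower bounds allow arbitrary search directions, line searches, variance reduction and adaptive rules for $N$.

The known theory concerns methods that can evaluate a new sample point at unit cost. Stochastic gradient descent then needs $O(\varepsilon^{-4})$ evaluations, Ghadimi and Lan [10]. Variance reduction improves this to $O(\varepsilon^{-3})$, Fang et al. [8], see also Zhou et al. [19]. That order is optimal under mean squared smoothness, Arjevani et al. [2]. Our lower bounds exceed it, although our problem class is smaller. The reason is that sample points which have steered the iterates can become useless afterwards, while a cumulative method keeps paying for them.

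The lower bounds borrow from adaptive data analysis. Tracing the sample points behind an estimate and then disabling them is the strategy of Hardt and Ullman [11] and Steinke and Ullman [18]. Our tracing identity is a Gaussian form of the fingerprinting argument, see Dwork et al. [7]. In optimization, Livni [15] uses such attacks to bound the sample size needed for accurate answers to gradient queries, and Amir et al. [1] prove lower bounds for full batch methods on nonsmooth convex problems. Here the attack has to be carried out by one fixed smooth function, against methods that may query anywhere and need not estimate any gradient accurately.

Section 2 describes the model. The methods that attain the bounds are given in Section 3. The hard problem is constructed in Section 4, and the lower bounds are proved in Section 5. Section 6 concludes.

## 2 Preliminaries

**Assumption A1.** The set $\Omega\subset\mathbb R^n$ is closed and convex, and $0\in\Omega$.

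**Assumption A2.** For every $\xi$, the gradient $\nabla F(\cdot,\xi)$ is 1-Lipschitz and has norm at most 1. The function $f$ is finite and $f(0)-\inf_\Omega f\le1$.

**Assumption A3.** The sample $\xi^1,\xi^2,\dots$ is i.i.d.

Other fixed constants in A2 affect only the constants in our results. Stationarity is measured, as in [13], by

$$\pi(x)=\|P_\Omega(x-\nabla f(x))-x\|.$$

**Definition 2.1.** A *cumulative sample method* knows $n$, $\Omega$ and $\varepsilon$. It makes calls $(x,N)\in\Omega\times\mathbb N$, each chosen as a measurable function of the earlier answers and an independent random seed. A call returns $F(x,\xi^i)$ and $\nabla F(x,\xi^i)$ for all $i\le N$. Finally the method outputs a point of $\Omega$. Its *cost* is the number of distinct pairs $(x,i)$ evaluated. It is *monotone* if $N$ never decreases from one call to the next.

Let $\mathcal C(\varepsilon)$ be the least $B$ with the following property. For every $n$ and $\Omega$, some method has cost at most $B$ surely and achieves $\pi(x)\le\varepsilon$ with probability at least $1/2$, on every problem satisfying A1–A3. Define $\mathcal C^\uparrow(\varepsilon)$ in the same way for monotone methods.

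We use two known results. The first is the hard function of Carmon et al. [6, Section 5] with chain length $q^2$, after rescaling.

**Lemma 2.1.** [6] *For every $q\in\mathbb N$ there is a random smooth function $g_0$ on $\mathbb R^{n'}$, with $n'$ polynomial in $q$, such that $|g_0|\le12$ and $\|\nabla g_0\|$, $\|\nabla^2g_0\|$ are bounded by an absolute constant. Let $g=g_0+\|\cdot\|^2/10$. For any randomized algorithm that queries values and gradients of $g$, with probability at least $3/4$ its first $q^2$ query points all satisfy $\|\nabla g\|>1/(2q)$.*

**Lemma 2.2.** *Let $h$ be bounded and $L$-Lipschitz on a Euclidean space, and let $\rho>0$. There is a function $\tilde h$ with $\sup|\tilde h|\le\sup|h|$ and a $7L/\rho$-Lipschitz gradient, such that $\nabla\tilde h(x)$ lies in the closed convex hull of the gradients of $h$ at points within distance $\rho$ of $x$.*

*Proof.* With $a=\rho/(7L)$, take the regularization of Lasry and Lions [14],

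$$\tilde h(x)=\sup_y\inf_w\Big[h(x+y+w)+\frac{\|w\|^2}{4a}-\frac{\|y\|^2}{2a}\Big],$$

whose gradient is $1/a$-Lipschitz. One may restrict to $\|y\|\le2aL$ and $\|w\|\le4aL$. Hence

$$\tilde h(x+v)-\tilde h(x)\le\sup_{\|w\|\le6aL}[h(x+w+v)-h(x+w)].$$

Letting $v\to0$ along each direction and using separation gives the last claim. □

Notation: $c$ and $C$ are positive absolute constants, $t_+=\max\{t,0\}$, and $z^2$ is the entrywise square of a vector. We fix a smooth nonincreasing function $\chi$ that equals 1 on $(-\infty,1]$ and 0 on $[2,\infty)$, and write $\hat\chi(z)=\chi(\|z\|/2)$.

## 3 Algorithms

Algorithm 1 is a projected gradient method. Its gradient estimator is of the nested type used in [8, 19], arranged dyadically as in Asi et al. [3]. Algorithm 2 decides where its batches lie in the sample.

**Algorithm 1**

Given $\varepsilon\in(0,1)$, let $J$ be the least integer with $\delta:=2^{-J}\le\varepsilon/10$. Set $x_0=0$. For $k=0,\dots,4^J-1$ perform Steps 1–3.

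Step 1. Let the level $j$ of $k$ be the largest $j\le J$ such that $2^j$ divides $k$. Obtain from Algorithm 2 an interval $I_k$ of $J4^j$ unused indices.

Step 2. Let $G_k(x)=|I_k|^{-1}\sum_{i\in I_k}\nabla F(x,\xi^i)$. If $j=J$, set $g_k=G_k(x_k)$. Otherwise set
$$g_k=g_{k-2^j}+G_k(x_k)-G_k(x_{k-2^j}).$$

Step 3. Set $p_k=P_\Omega(x_k-g_k)-x_k$ and $x_{k+1}=x_k+\min\{1,\delta/\|p_k\|\}\,p_k$.

Output $x_k$ for a uniformly random $k<4^J$.

**Algorithm 2**

Monotone rule. Place $I_0,I_1,\dots$ consecutively, starting at index 1.

Oscillating rule. Place consecutively all intervals of level 0, then all intervals of level 1, and so on.

If $I_k=\{N+1,\dots,N'\}$, then $|I_k|G_k=N'\nabla f_{N'}-N\nabla f_N$. Hence an iteration needs at most four calls and uses only SAA gradients. The calls with size $N$ are made first, so the first rule gives a monotone method.

**Theorem 3.1.** *Under A1–A3, for $\varepsilon\le1/2$,*
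$$\mathcal C(\varepsilon)\le C\varepsilon^{-4}\ln^2(1/\varepsilon),\qquad \mathcal C^\uparrow(\varepsilon)\le C\varepsilon^{-5}\ln(1/\varepsilon).$$

*Proof.* The batch $I_k$ is independent of $x_0,\dots,x_k$, and $\|x_k-x_{k-2^j}\|\le2^j\delta$. So the sampling error added in Step 2 is a martingale difference with second moment at most $\delta^2/J$. The index $k-2^j$ has a higher level than $k$. Therefore $e_k=g_k-\nabla f(x_k)$ is a sum of at most $J+1$ such errors, and $E\|e_k\|^2\le2\delta^2$.

Since $p_k^Tg_k\le-\|p_k\|^2$,

$$f(x_{k+1})-f(x_k)\le-\min\{\|p_k\|^2,\delta\|p_k\|\}+\delta\|e_k\|+\frac{\delta^2}{2}\le-\delta\|p_k\|+\delta\|e_k\|+\delta^2 .$$

Sum over $k$ and use $\pi(x_k)\le\|p_k\|+\|e_k\|$. The output satisfies $E\pi\le(2+2\sqrt2)\delta\le\varepsilon/2$, so it is ε-stationary with probability at least $1/2$.

Level $j$ occurs at most $4^J2^{-j}$ times. The levels up to $j$ thus occupy at most $2J4^J2^j$ indices. With the oscillating rule each of the $J+1$ levels costs at most $8J16^J$. With the monotone rule the total cost is at most $4\cdot4^J\cdot2J8^J=8J32^J$. □

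## 4 The hard problem

The construction is based on a tree of depth $q\approx1/\varepsilon$. Each inner node hides a vector, which the sample points reveal with noise of relative size $q$. To pass to a child, a method has to name a sign vector correlated with the hidden one. Doing so disables about $q^2$ of the sample points it used. A call reveals information only along the paths to nodes where its query has sufficient mass, so the $q$ steps have to be paid for separately. After the last step a deterministic problem is unlocked, which takes $q^2$ further calls.

The main work is to encode this in a smooth function without creating accessible stationary points. Throughout, $q$ is a sufficiently large integer and

$$K=\lceil20\log_2q\rceil,\qquad d=2^K,\qquad\tau=q^{-7},\qquad\kappa=K^{-3}.$$

For $a,v\in\mathbb R^d$ we write $[a,v]=a^Tv/d$. The following lemma is used at two different scales.

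**Lemma 4.1.** *Let $\gamma>0$, $\lambda\ge2\gamma$, $D_\alpha,\eta_\alpha\ge0$, $|c_\alpha|\le\gamma$ and*
$$e_\alpha=D_\alpha(z_\alpha-\eta_\alpha)_+-(\lambda-c_\alpha)z_\alpha+p_\alpha \tag{2}$$
*for all $\alpha$ in a finite set. Call $\alpha$ a winner if $z_\alpha>\eta_\alpha$ and $D_\alpha\ge\lambda-2\gamma$.*

*(i) If $D_\alpha\ge\lambda+\gamma$, then $e_\alpha\ge p_\alpha-(\lambda+\gamma)\eta_\alpha$.*

*(ii) The restriction of $z$ to the non-winners has norm at most $(\|e\|+\|p\|)/\gamma$.*

*Proof.* In (i), the first two terms of (2) have a nonnegative sum if $z_\alpha<0$. Otherwise their sum is at least $(\lambda+\gamma)((z_\alpha-\eta_\alpha)_+-z_\alpha)\ge-(\lambda+\gamma)\eta_\alpha$. For a non-winner their sum has absolute value at least $\gamma|z_\alpha|$, which gives (ii). □

### 4.1 From a vector to a short list of sign vectors

We first build a function whose approximate stationary points list sign vectors correlated with a given $w\in\mathbb R^d$. The list is assembled by merging blocks of coordinates in $K$ stages, and it is thinned at each stage.

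Put $A_0=\{-1,1\}$, $M_0=1$ and

$$m_j=K^{15}M_j,\qquad\eta_j=K^{-7}M_j^{-1/2},$$
$$M_{j+1}=\lceil50m_j\ln|A_j|\rceil,\qquad A_{j+1}=\{1,\dots,M_{j+1}\}\times A_j\times A_j .$$

Induction gives $M_j\le d^{2j}$ and $\ln|A_j|+2K^2\le3K^22^j$ for $j\le K$. In particular $\eta_K\ge e^{-2K^2}$. Each letter $\alpha\in A_j$ carries a string $a(\alpha)\in\{-1,1\}^{2^j}$. For $j=0$ it is $\alpha$, and $a(i,\alpha',\alpha'')$ is the concatenation of $a(\alpha')$ and $a(\alpha'')$. Let $\mathcal P_j$ be the set of probability vectors on $A_j$ with entries in $m_j^{-1}\mathbb Z$.

**Lemma 4.2.** *For $j<K$ there is a function $\Theta_j(z,z',z'')$ on $\mathbb R^{A_{j+1}}\times\mathbb R^{A_j}\times\mathbb R^{A_j}$ such that its value, its gradient and the Lipschitz constant of its gradient are bounded by $C$. Where its three arguments have norm at most 4, the following hold.*

*(i) $\nabla_z\Theta_j\ge0$ and $\|\nabla_z\Theta_j\|\le1$.*

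*(ii) $\nabla_{z'}\Theta_j$ is within distance $1/500$ of a vector $(c_\alpha z'_\alpha)_\alpha$ with $|c_\alpha|\le200$. The same holds for $z''$.*

*(iii) Suppose that $\|z\|\le2$, and that $\|z'^2-\mu'\|_1$ and $\|z''^2-\mu''\|_1$ are at most $1/100$ for some $\mu',\mu''\in\mathcal P_j$. Then $S^T\nabla_z\Theta_j\ge1/2$ for a nonnegative unit vector $S$ supported on $M_{j+1}$ letters $(i,\alpha',\alpha'')$ with $\mu'_{\alpha'}>0$ and $\mu''_{\alpha''}>0$.*

*Proof.* We use the min-wise sampling of Broder [5]. Identify $\mu\in\mathcal P_j$ with the set $\{(\alpha,l):1\le l\le m_j\mu_\alpha\}$. Order $A_j\times\{1,\dots,m_j\}$ at random and assign to $\mu$ the letter of the first element of its set. Two vectors $\mu,\nu$ receive different letters with probability at most $\|\mu-\nu\|_1$.

Repeat this independently $M_{j+1}$ times. Since $|\mathcal P_j|\le|A_j|^{m_j}$, Hoeffding's inequality and a union bound yield maps $\alpha_i:\mathcal P_j\to A_j$, $i\le M_{j+1}$, with two properties. The letter $\alpha_i(\mu)$ lies in the support of $\mu$. If $\|\mu-\nu\|_1\le1/10$, then $\alpha_i(\mu)=\alpha_i(\nu)$ for at least three quarters of the indices $i$.

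Let $S(\nu',\nu'')$ equal $M_{j+1}^{-1/2}$ at the letters $(i,\alpha_i(\nu'),\alpha_i(\nu''))$ and zero elsewhere. Put

$$h(z,z',z'')=\max_{\nu',\nu''\in\mathcal P_j}\Big[z^TS(\nu',\nu'')-100\|z'^2-\nu'\|_1-100\|z''^2-\nu''\|_1\Big].$$

Where the arguments have norm at most 5, $h$ is bounded and Lipschitz with absolute constants. Extend it from this set with the same bounds, and obtain $\Theta_j$ from Lemma 2.2 with $\rho=10^{-5}$.

At points of differentiability, $\nabla_zh=S(\nu',\nu'')$ for a maximizing pair. Also $|\partial h/\partial z'_\alpha|\le200|z'_\alpha|$, and likewise for $z''$. This gives (i) and (ii).

For (iii), consider any point within distance $\rho$ of the given one. There the two $\ell_1$ distances to $\mu',\mu''$ sum to at most $0.021$. Comparing a maximizing pair with $(\mu',\mu'')$ gives

$$\|\nu'-\mu'\|_1+\|\nu''-\mu''\|_1\le0.042+3\sqrt2/100<1/10 .$$

Hence $S(\mu',\mu'')^TS(\nu',\nu'')\ge1/2$, and this inequality passes to convex hulls. □

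A *block* of level $j$ is a dyadic interval $b\subset\{1,\dots,d\}$ of length $2^j$. Its halves are $b',b''$ and its weight is $\omega_b=|b|/d$. The block of level $K$ is called top. Let

$$\mathcal E=A_K\times(\tau\mathbb Z\cap[1/2,2]).$$

The variable $z$ consists of a vector $z_b\in\mathbb R^{A_j}$ for each block $b$ of each level $j$, and an output vector $z_o\in\mathbb R^{\mathcal E}$. Gradients in $z$ refer to the Euclidean structure

$$\|z\|^2=\sum_b\omega_b\|z_b\|^2+\|z_o\|^2 .$$

Let $\lambda(\cdot)$ increase smoothly from 1 on $[0,1]$ to $K^3$ on $[1+1/K,\infty)$, with $\lambda'\le CK^4$. Let $\psi$ be the compactly supported radial function with $\nabla\psi(v)=(K^3-\lambda(\|v\|))v$. Fix a two-element set $A_j^\circ\subset A_j$ for each $j$. For $w\in\mathbb R^d$ and a matrix $T\in\mathbb R^{\mathcal E\times A_K}$ with $\|T\|\le3$, define

$$D_{b,\alpha}=2K^2+\frac1{|b|}\sum_{i\in b}a_i(\alpha)w_i,$$

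where the string $a(\alpha)$ is indexed by $b$, and

$$Q_b=\psi(z_b)+\hat\chi(z_b)\Big[\frac12\sum_\alpha D_{b,\alpha}(z_{b,\alpha}-\eta_j)_+^2+\kappa\sum_{\alpha\in A_j^\circ}z_{b,\alpha}\Big]+\kappa\hat\chi(z_b)\hat\chi(z_{b'})\hat\chi(z_{b''})\Theta_{j-1}(z_b,z_{b'},z_{b''}).$$

The last term is omitted for $j=0$. Finally, let

$$Q(z;w,T)=\sum_b\omega_bQ_b+K^{-4}\hat\chi(z_o)\hat\chi(z_{\rm top})\,z_o^TTz_{\rm top}.$$

This function is affine in $(w,T)$. Each of its terms vanishes unless all of that term's arguments have norm at most 4.

Put $R_b=|b|^{-1}\sum_{i\in b}|w_i|$. The value and the gradient of $Q_b$, as a function of $(z_b,z_{b'},z_{b''})$, are bounded by $C(K^3+R_b)$. If $\|w\|^2\le2d$, then $\sum\omega_bR_b^2\le2$ on each level, and hence

$$|Q|+|\langle z,\nabla Q\rangle|+\|\nabla Q\|\le CK^4. \tag{3}$$

**Lemma 4.3.** *Let $\|w\|^2\le2d$ and $\|\nabla Q(z)-K^3z\|\le K^{-8}$. Then $\|K^3z_o-K^{-4}Tz_{\rm top}\|\le K^{-8}$. Moreover, there is a set $W\subset A_K$ with $1/2\le\sum_{\alpha\in W}z_{{\rm top},\alpha}^2\le2$ such that*
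$$z_{{\rm top},\alpha}>\eta_K,\qquad[a(\alpha),w]\ge\|w\|_1/d-C/K\qquad\text{for all }\alpha\in W.$$

*Proof.* Call $b$ good if $R_b\le K^2$ and the $b$-component of $\nabla Q(z)-K^3z$ has norm at most $\kappa/100$. By Markov's inequality, the bad blocks of one level have total weight at most $3K^{-4}$. In particular the top block is good.

Let $b$ be good and of level $j$, and put $\lambda_b=\lambda(\|z_b\|)$. The terms $\psi$ and $-K^3z$ contribute $-\lambda_bz_b$ to the $b$-component. All other terms contribute at most $CK^2$ in norm. Hence $\|z_b\|<1+1/K$, and $\hat\chi=1$ near $z_b$.

Therefore $z_b$ satisfies (2) with $\lambda=\lambda_b$, $\gamma=K^{-2}$, thresholds $\eta_j$ and $D_{b,\alpha}\in[K^2,3K^2]$. The vector $p$ comes from the two terms of $Q_b$ with the factor $\kappa$. So $p\ge0$, $\|p\|\le3\kappa$, and $p_\alpha\ge\kappa$ on $A_j^\circ$. By Lemma 4.2(ii), the parent block contributes coefficients $|c_\alpha|\le400\kappa\le\gamma$ and an error of norm at most $\kappa/250$. At the top block, the output term contributes at most $CK^{-4}$. Thus we may take $\|e\|\le\kappa/10$.

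Since $(\lambda_b+\gamma)\eta_j\sqrt{M_j}\le2K^{-4}$, Lemma 4.1(i) gives

$$\lambda_b>D_{b,\alpha}-\gamma\quad\text{for }\alpha\in A_j^\circ. \tag{4}$$

So $\lambda_b>1$, which forces $\|z_b\|>1$. By Lemma 4.1(ii), $z_b$ has norm at most $4/K$ outside the winners. There are at most $2\eta_j^{-2}=2m_j/K$ winners. Normalizing and rounding shows that $z_b^2$ is within $C/K$ in $\ell_1$ of an element of $\mathcal P_j$ supported on the winners.

Suppose now that $b,b',b''$ are all good. Lemma 4.2(iii) gives a nonnegative unit vector $S$ with $S^Tp\ge\kappa/2$ and $\|S\|_1\le\sqrt{M_j}$. On its support,

$$D_{b,\alpha}\ge(\lambda_{b'}+\lambda_{b''})/2-2\gamma .$$

If the right hand side were at least $\lambda_b+\gamma$, Lemma 4.1(i) would give $S^Te\ge\kappa/2-2K^{-4}$, which is impossible. Hence

$$\lambda_b\ge(\lambda_{b'}+\lambda_{b''})/2-3\gamma. \tag{5}$$

For good $b$ put $\sigma_b=2K^2+R_b-\lambda_b$. By (4), $\sigma_b\le2R_b+\gamma$ always, and $\sigma_b\le\gamma$ on level 0. By (5), $\sigma_b\le(\sigma_{b'}+\sigma_{b''})/2+3\gamma$ when both halves are good. Expanding from the top and applying the Cauchy–Schwarz inequality on each level, we get

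$$\sigma_{\rm top}\le(3K+1)\gamma+2\sum_{b\text{ with a bad half}}\omega_bR_b\le C/K .$$

The winners of the top block therefore form the required set $W$.

Finally, the output component of the hypothesis gives $\|z_o\|<1$. Both cutoffs in the output term are then locally equal to 1, and the first claim follows. □

### 4.2 The tree and the objective function

A *node* $s$ is a sequence of at most $q$ elements of $\mathcal E$. Its length is $|s|$, the root is $\emptyset$, and the nodes of length $q$ are *leaves*. Fix a vector $u_s\in\mathbb R^d$ for each inner node. A sample point is the family

$$\xi=(v_s)_{|s|<q},\qquad v_s=u_s+q\zeta_s,$$

where the $\zeta_s$ are independent standard Gaussian vectors.

For $s=((\alpha_1,t_1),\dots,(\alpha_j,t_j))$ with prefixes $s_0,\dots,s_j$, put

$$\Delta_s(\xi)=\max_{1\le l\le j}\big|[a(\alpha_l),v_{s_{l-1}}]-t_l\big|,\qquad\Delta_\emptyset=0.$$

Define $\Delta_s(u)$ by replacing each $v$ with $u$. The node $s$ is *valid* if $\Delta_s(u)\le(2|s|+1)\tau$. The point $\xi$ is *alive* at $s$ if $\Delta_s(\xi)\le2q\tau$. It is then alive at all ancestors of $s$. The sample dependent coefficients are

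$$D_s=5K^5(|s|+1)\,\mathbf 1\{\Delta_s(\xi)\le2|s|\tau\},$$

and, for inner nodes,

$$w_s=q\sqrt{\pi/2}\;\mathrm{sign}(v_s)\,\mathbf 1\{\xi\text{ alive at }s\},$$

$$(T_s)_{(\alpha,t),\alpha}=\mathbf 1\{\xi\text{ alive at }s,\ |[a(\alpha),v_s]-t|\le2\tau\}.$$

The other entries of $T_s$ are zero, so $\|T_s\|\le\sqrt5$.

A bar denotes expectation over $\xi$. For a fixed sign vector $a$, we have $P(|[a,q\zeta_s]|>\tau)\le2e^{-q^4/2}$. This bound and a Gaussian integration give the following properties.

**P1.** If $s$ is not valid, then $\bar D_s\le1$.

**P2.** Let $s$ be a valid inner node, and let $(\alpha,t)\in\mathcal E$ satisfy $|[a(\alpha),u_s]-t|\le\tau$. Then $(\bar T_s)_{(\alpha,t),\alpha}\ge1/2$, and the child $s'=(s,(\alpha,t))$ satisfies $\bar D_{s'}\ge\bar D_s+4K^5$.

**P3.** We have $\bar w_s=P(\xi\text{ alive at }s)\,\tilde u_s$, where $\tilde u_{s,i}=\int_0^{u_{s,i}}e^{-t^2/(2q^2)}dt$. The probability is at least $1/2$ at valid inner nodes. Also $|\tilde u_{s,i}|\le|u_{s,i}|$ and $|\tilde u_{s,i}-u_{s,i}|\le u_{s,i}^2/(2q)$.

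The optimization variable is $x=(r,y,h,x')$. It contains a scalar $r_s$ for every node, a copy $y_s$ of the variable $z$ for every inner node, and vectors $h\in\mathbb R^d$ and $x'\in\mathbb R^{n'}$. We identify this space with $\mathbb R^n$ through orthonormal coordinates. Put

$$\theta_s=e^{-3K^2(|s|+1)},\qquad\varrho_s(t)=t^2\big(1-\chi(2t/\theta_s)\big),$$
$$\beta(t)=1-\chi(4t),\qquad\varphi(t)=2\int_0^t\chi(|t'|)\,dt'.$$

Thus $\varrho_s(t)=0$ for $t\le\theta_s/2$ and $\varrho_s(t)=t^2$ for $t\ge\theta_s$. Let $\Lambda$ increase smoothly from $2K^5$ on $[0,1]$ to $K^6q$ on $[2,\infty)$, with $\Lambda'\le CK^6q$. Define $\Psi$ by $\Psi(0)=0$ and $\nabla\Psi(r)=\Lambda(\|r\|)r$. Fix an index $i_*\le d$ and a function $g_0$ from Lemma 2.1. Set

$$\begin{aligned}
H(x,\xi)={}&\frac12\sum_sD_s(r_s-\theta_s)_+^2-\Psi(r)+\sum_{|s|<q}\Big[\varrho_s(r_s)\,Q(y_s/r_s;w_s,T_s)-\frac{K^3}2\|y_s\|^2\Big]\\
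&+K^{-9}\Big[r_\emptyset+\sum_{|s|<q}\sum_{e\in\mathcal E}r_{(s,e)}\,y_{s,o,e}\Big]-\frac12\|h\|^2-\frac q{10}\|x'\|^2+H_*(x),
\end{aligned}$$

$$H_*(x)=\beta\Big(\sum_{s\text{ valid leaf}}\varrho_s(r_s)\Big)\varphi(h_{i_*})+q\,\beta(h_{i_*})\big(12-g_0(x')\big).$$

A product with $\varrho_s(r_s)=0$ is read as zero. The objective is

$$F(x,\xi)=-\frac1{K^{12}q}\Big[\chi(\|x\|/K^2)\big(H(x,\xi)+K^{11}q\big)-4K^9q\int_0^{\|x\|}\big(1-\chi(t/K^2)\big)dt\Big]. \tag{6}$$

**Lemma 4.4.** *The function (6) satisfies A2. If $\Omega$ is $\mathbb R^n$ or the ball of radius $3K^2$ around 0, then $\pi(x)=\|\nabla f(x)\|$ on $\Omega$.*

*Proof.* We have $|w_{s,i}|\le2q$. So for each term of $Q_b$, the value, the gradient and the Lipschitz constant of the gradient are at most $Cq$, and the arguments are bounded on its support. Also $|\varrho_s(t)|\le t^2$, $|\varrho_s'(t)|\le C|t|$ and $|\varrho_s''|\le C$.

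By the chain rule, the second derivative of $\varrho_s(r_s)Q_b(y_s/r_s)$ in a direction $(\dot r,\dot y)$ is bounded almost everywhere by

$$Cq\big(\dot r^2+\|\dot y_b\|^2+\|\dot y_{b'}\|^2+\|\dot y_{b''}\|^2\big).$$

Summing with the weights $\omega_b$ gives $CKq(\dot r^2+\|\dot y\|^2)$. The output term is treated in the same way, and different nodes have disjoint variables in these terms.

Inspecting the remaining terms, we find that $\nabla H$ is $CK^6q$-Lipschitz for $\|x\|\le2K^2$. Since $H(0,\xi)=0$ and $\|\nabla H(0,\xi)\|\le1$, on that ball

$$\|\nabla H\|\le K^9q,\qquad|H|\le K^{11}q. \tag{7}$$

This implies A2.

For $\|x\|\ge2K^2$, the gradient $\nabla f(x)$ is a positive multiple of $x$. As $\|\nabla f\|\le1$, we obtain $x-\nabla f(x)\in\Omega$ for all $x\in\Omega$. □

A node $s$ is *visible* at $x$ if $\|x\|<2K^2$ and $r_s>\theta_s/2$. It is *regular* if it is a leaf, or if $\|u_s\|^2\le2d$ and $\|u_s\|_1\ge0.7d$. Put $\varepsilon_q=1/(2K^{30}q)$.

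**Lemma 4.5.** *Suppose that $\|\nabla f(x)\|\le\varepsilon_q$ and that all nodes visible at $x$ are regular. Then a valid leaf is visible at $x$, and $\|\nabla g(x')\|\le1/(2q)$.*

*Proof.* We first show that $\|x\|<K^2$. By (7), the expectation of the bracket in (6) has gradient $\chi(\|x\|/K^2)\nabla\bar H$ minus a nonnegative multiple of $x$. If $\chi(\|x\|/K^2)<1/2$, this gradient has norm at least $K^9q$, which is excluded. Hence $\|x\|<2K^2$ and

$$\|\nabla\bar H(x)-\mu x\|\le K^{-18} \tag{8}$$

for some $\mu\ge0$, where $\mu=0$ if $\|x\|\le K^2$.

The $h$- and $x'$-components of (8) give $\|h\|+\|x'\|\le C$. Here we use that $H_*$ is locally constant in $h_{i_*}$ when $|h_{i_*}|>2$. By (3) and P3, the $y$-component gives $\|y\|\le CK\|r\|+1$.

The $r$-component has the form (2), with coefficients $\bar D_s$, thresholds $\theta_s$ and

$$\gamma=K^5,\qquad\lambda=\Lambda(\|r\|)+\mu,\qquad\|e\|\le K^{-18},$$
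$$p_\emptyset=K^{-9},\qquad p_{(s,(\alpha,t))}=K^{-9}y_{s,o,(\alpha,t)} .$$

Indeed, by (3), the terms containing $\varrho_s$ contribute at most $CK^4|r_s|$ to the derivative in $r_s$. They contribute nothing if $s$ is not visible. Note that $\|p\|\le CK^{-8}(1+\|r\|)$.

If $\|r\|\ge2$, then $\lambda\ge K^6q$ and there are no winners. This contradicts Lemma 4.1(ii). So $\|r\|<2$, $\|x\|<K^2$ and $\mu=0$.

Lemma 4.1(i) at the root gives $\lambda>4K^5$, and therefore $\|r\|>1$. By P1 all winners are valid. By Lemma 4.1(ii), the sum of $r_s^2$ over the non-winners is $o(1)$ as $q\to\infty$. We now show the same for the winners that are inner nodes.

For such a winner put $z_s=y_s/r_s$. Since $r_s>\theta_s$, the $y$-component of (8) yields

$$\sum_sr_s^2\,\|\nabla Q(z_s;\bar w_s,\bar T_s)-K^3z_s\|^2\le(3K^{-9})^2,$$

the sum being over inner winners. Let $\mathcal S$ consist of those for which the norm in this sum is at most $K^{-8}$. The others satisfy $\sum r_s^2\le9K^{-2}$.

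For $s\in\mathcal S$ take the set $W$ of Lemma 4.3. By P3 and regularity, $0.6\le[a(\alpha),u_s]\le\sqrt2$ for $\alpha\in W$. Choose $t(\alpha)$ within $\tau$ of this number such that $(\alpha,t(\alpha))\in\mathcal E$. Let $V_s\in\mathbb R^{\mathcal E}$ equal $z_{s,{\rm top},\alpha}$ at $(\alpha,t(\alpha))$ for $\alpha\in W$, and zero elsewhere. Lemma 4.3 and P2 give

$$V_s\ge0,\qquad\|V_s\|\le2,\qquad\|V_s\|_1\le2e^{2K^2},$$
$$V_s^Tz_{s,o}\ge K^{-3}\big(K^{-4}/4-2K^{-8}\big)\ge2K^{-8}.$$

By P2, each child $s'$ of $s$ in the support of $V_s$ has $\bar D_{s'}\ge\lambda+\gamma$. Its threshold is at most $e^{-3K^2}r_s$. Apply Lemma 4.1(i) to these children, multiply by the entries of $r_sV_s$, and sum. This gives

$$2K^{-18}\Big(\sum_{s\in\mathcal S}r_s^2\Big)^{1/2}\ge\big(2K^{-17}-4K^6q\,e^{-K^2}\big)\sum_{s\in\mathcal S}r_s^2 .$$

Hence $\sum_{s\in\mathcal S}r_s^2\le4K^{-2}$.

It follows that the winning leaves, which are valid and visible, satisfy $\sum r_s^2\ge1/2$. So the first factor $\beta$ in $H_*$ equals 1. Since $\beta'\ge0$ and $g_0\le12$, (8) gives $h_{i_*}\ge\varphi'(h_{i_*})-K^{-18}$. This forces $h_{i_*}>1$. The $x'$-component of (8) now reads $q\|\nabla g(x')\|\le K^{-18}$. □

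## 5 Complexity theory

Choose the $u_s$ as independent standard Gaussian vectors, $i_*$ uniformly, and $g_0$ as in Lemma 2.1, all independently. Fix a method of cost at most $B=q^5$. We may assume that every call evaluates a new pair. There are then at most $B$ calls, all with $N\le B$. The output is treated as one more call, with $N=0$.

Besides the real run, we consider the *reduced run*, in which $H_*$ is deleted from (6). It uses the same sample and seed, and it is independent of $(i_*,g_0)$.

A call *touches* a node if that node or one of its descendants is visible at the query point. In either run the number of touched nodes, counted over all calls, is at most

$$(B+1)(q+1)\,16K^4e^{6K^2(q+1)}\le e^{q^2}. \tag{9}$$

An answer depends on $(u_s,\zeta_s^1,\dots,\zeta_s^B)$ only if the call touches $s$. So when an inner node is first touched, these vectors are independent of the past. By Gaussian concentration, except with probability $e^{-cd}$ the node is regular and

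$$\text{the }d\times B\text{ matrix }(\zeta_s^1,\dots,\zeta_s^B)\text{ has norm at most }2\sqrt d. \tag{10}$$

By (9), with probability $1-o(1)$ both properties hold at all touched inner nodes of both runs.

**Lemma 5.1.** *With probability $1-o(1)$ the reduced run has the following property. If a valid leaf is visible at some call, then the earlier calls cost at least $q^4/72$, and one of them has $N\ge q^3/36$.*

*Proof.* After each call $(x,N)$, *expose* $v_s^i$ for every touched inner node $s$ and every $i\le N$ such that $\xi^i$ is alive at $s$. Do this from the root downwards, so that each decision to expose is determined by the seed and the values already exposed. The exposed values determine the answers in the reduced run.

Let $I$ be the set of indices exposed at $s$ before a given call. Conditionally on everything exposed so far, $u_s$ is Gaussian with mean

$$\hat u_s=\frac1{|I|+q^2}\sum_{i\in I}v_s^i$$

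and covariance at most the identity. The nodes touched by the call are fixed under this conditioning. For each touched node $(s,(\alpha,t))$, the inequality

$$|[a(\alpha),\hat u_s-u_s]|\le\tau \tag{11}$$

therefore fails with probability at most $2e^{-d\tau^2/2}\le2e^{-q^6/2}$. By (9), we may assume that (10) and (11) hold throughout the run.

Let $s_0,\dots,s_q$ be the path to a visible valid leaf, and let $k_l$ be the first call that touches $s_l$. Fix $l\ge1$ and write $s=s_{l-1}$, $s_l=(s,(\alpha,t))$ and $a=a(\alpha)$. Let $I$ and $\hat u_s$ refer to the moment just before call $k_l$. Validity gives $[a,u_s]\ge1/2-(2q+1)\tau$. Hence, by (11),

$$\sum_{i\in I}[a,q\zeta_s^i]=q^2[a,u_s]+(|I|+q^2)[a,\hat u_s-u_s]\ge\frac{q^2}2-1. \tag{12}$$

If $\xi^i$ is alive at $s_l$, then $|[a,q\zeta_s^i]|\le(4q+1)\tau$. All such indices together contribute at most $5/q$ to (12). Let $I_l$ be the set of remaining indices in $I$. By (10),

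$$\frac{q^2}3\le\sum_{i\in I_l}[a,q\zeta_s^i]\le2q\sqrt{|I_l|},$$

so $|I_l|\ge q^2/36$.

The sample points indexed by $I_l$ are alive at $s_{l-1}$ but not at $s_l$. The sets $I_1,\dots,I_q$ are therefore disjoint. Consequently the $j$-th smallest of the numbers $\max I_l$ is at least $jq^2/36$.

The index $\max I_l$ was exposed at $s_{l-1}$ by a call preceding $k_l$. That call has $N\ge\max I_l$, and it touches $s_{l-1}$ but not $s_l$. These $q$ calls are thus made at different points. Their total cost is at least $\sum_{j\le q}jq^2/36\ge q^4/72$, and the largest of their sample sizes is at least $q^3/36$. □

**Theorem 5.1.** *For problems satisfying A1–A3 in unrestricted dimension, and all sufficiently small $\varepsilon$,*
$$\mathcal C(\varepsilon)\ge\frac{c\,\varepsilon^{-4}}{\ln^{120}(1/\varepsilon)},\qquad\mathcal C^\uparrow(\varepsilon)\ge\frac{c\,\varepsilon^{-5}}{\ln^{150}(1/\varepsilon)} .$$
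*Both bounds hold already for $\Omega=\mathbb R^n$, and for $\Omega$ a Euclidean ball, with $n\le\exp(\varepsilon^{-C})$.*

*Proof.* Take the largest $q$ with $\varepsilon_q\ge\varepsilon$. Then $q\ge c\,\varepsilon^{-1}\ln^{-30}(1/\varepsilon)$, and $\ln n$ is bounded by a polynomial in $q$. Let $\Omega$ be either set in Lemma 4.4.

Let $k_*$ be the first call of the reduced run at which a valid leaf is visible, with $k_*=\infty$ if there is none. A point with $\|x\|<2K^2$ has at most $64K^4$ coordinates $h_i>1/4$. Since the reduced run is independent of $i_*$, all of its queries with $\|x\|<2K^2$ satisfy $h_{i_*}\le1/4$, except with probability $64K^4(B+1)/d=o(1)$. On this event $H_*$ does not affect the answers before $k_*$. The two runs then make the same calls up to and including $k_*$.

Now discard events of total probability $o(1)$ and suppose that the real output is ε-stationary. By Lemma 4.5 a valid leaf is visible at the output, so $k_*<\infty$. By Lemma 5.1 the cost is at least $q^4/72$. Thus a method of cost at most $q^4/100$ succeeds with probability $o(1)$.

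Next let the method be monotone, with cost at most $q^5/72$. On the same event, all calls from $k_*$ onwards, other than the output, have $N\ge q^3/36$. They therefore use at most $q^2/2$ distinct points.

This yields a randomized algorithm for $g$. It generates $u$, $i_*$, the sample and the seed itself, and computes the reduced run up to $k_*$ without any query. From then on it simulates the real run, querying $g$ at the $x'$-component of each distinct point and of the output. If the method succeeds, then by Lemma 4.5 one of the first $q^2$ queries has $\|\nabla g\|\le1/(2q)$. By Lemma 2.1 the method succeeds with probability at most $1/4+o(1)$.

In both cases the success probability, averaged over $(u,i_*,g_0)$, is below $1/2$. Hence it is below $1/2$ on some fixed problem. □

**Remark 1.** The method of [13] is a cumulative sample method, so the first bound applies to it for every choice of its parameters and precision measure. The four schedules with which it is compared there are nondecreasing, so the second bound applies to them. We do not claim that the particular rule of [13] attains the order $\varepsilon^{-4}$.

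## 6 Conclusions

Under A1–A3 and in unrestricted dimension, Theorems 3.1 and 5.1 determine the cost of cumulative sampling up to logarithmic factors. It is $\varepsilon^{-5}$ for nondecreasing schedules and $\varepsilon^{-4}$ for arbitrary ones, against $O(\varepsilon^{-3})$ with free access to the sample. The freedom to decrease the sample size, advocated in [4, 12, 13] on computational grounds, is therefore necessary for worst case optimality among cumulative sample methods. It recovers one of the two lost powers of ε, and no method of this kind recovers the other.

The hard problems have very large dimension, and the logarithmic exponents have not been optimized. The optimal costs in dimension polynomial in $1/\varepsilon$ are not determined here.
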